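\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\BOIDP}{\textsc{BOIDP}}
\newcommand{\claim}[1]{\par\medskip\noindent\underline{Claim #1:}\ }
\newcommand{\claimproof}[1]{\par\smallskip\noindent\underline{Proof of Claim #1:}\ }
\newcommand{\done}{\hfill Q.E.D.\par}
\newenvironment{assume}[1]{\begin{quote}\textbf{(#1)}\ }{\end{quote}}

\title{\LARGE\bf A Short Proof of the Error Bound for\\ Focused Planning in Continuous State-Action Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
We give a short, self-contained proof of the error bound of Wang, Jegelka, Kaelbling and Lozano-P\'erez for their planner \BOIDP. The proof is short because (1) each backup is compared with the planner's heuristic upper bound, so optimization errors never have to be propagated; (2) an inexact maximization cannot cause overestimation; and (3) the sampled model is tested against one fixed value function. The argument also removes a factor $1/(1-\gamma)$ from the bound. We make the informal hypotheses of the original statement precise and correct a misprint in its constant.
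\end{abstract}

\section{Introduction}

\BOIDP~\cite{boidp} plans in a Markov decision process (MDP) with continuous states and actions. It learns transitions from a dataset $D$, draws a finite set of states $\tilde S$, and runs real-time dynamic programming (RTDP) on them. Each maximization over actions is replaced by $T$ rounds of Bayesian optimization (BO). Theorem~1 of~\cite{boidp} compares the converged values $\hat V$ with the optimal values $V^*$, on the set $B$ of states that the computed policy can reach. It asserts that, in expectation,
\begin{equation}\label{eq:orig}
\lim_{|\tilde S|,|D|\to\infty}|\hat V-V^*|_B\le\frac{\nu}{1-\gamma}\sqrt{\frac{2\eta_T}{T\log(1+\sigma^2)}}.
\end{equation}
Here $\gamma$ is the discount factor, $\sigma^2$ the noise variance, $\eta_T$ the maximum information gain, and $\nu$ the largest of the minimized acquisition values.

The original argument, which is the only one we know of, has three stages. It studies the state sampler through Voronoi regions. It then couples the whole run to an exact dynamic program, invoking a regret theorem at every backup and accumulating the errors. Finally, it asserts that the optimal values of the sampled MDPs converge.

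Our starting point is that $\nu$ controls more than regret. It controls the distance from the backed-up value to the heuristic upper bound $h_u$, which does not change during the run. Up to vanishing errors,
\[
\hat V\ \le\ V^*\ \le\ h_u\qquad\text{on }B,
\]
so the error at a state is bounded by looking at \emph{one} backup. We need neither the Voronoi argument nor the coupling, and we prove the BO estimate and the discretization estimate in full.

The statement we prove differs from the printed one in two respects.
\begin{itemize}
\item The regret theorem from which~\eqref{eq:orig} is derived~\cite[Theorem 3.1]{est} has $\log(1+\sigma^{-2})$ where~\eqref{eq:orig} has $\log(1+\sigma^2)$. We use the former and drop the factor $1/(1-\gamma)$. This improves on the printed constant for every $\sigma\le1$. For large $\sigma$ the printed constant fails under our hypotheses (Sec.~\ref{sec:ex}).
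\item The printed theorem does not specify its notions of continuity, convergence or expectation. Our readings are (A1)--(A4) below. In particular, we take the states to be uniformly distributed, as the original proof does after thinning the sampler's output. We claim nothing for the sampler without thinning.
\end{itemize}

\section{Related Work}

\paragraph{Learning}
Normalizing a transition density over uniform random states gives the random Bellman operator of Rust~\cite{rust}, who proved its convergence for finite action sets under Lipschitz assumptions. Our Claim~1.3 is a qualitative statement of this kind. Its proof is the classical compactness argument for uniform laws of large numbers~\cite{wald},~\cite[Lemma 2.4]{nm}.

\paragraph{Planning}
RTDP and relevant sets are due to Barto, Bradtke and Singh~\cite{rtdp}. Our Claim~1.2 is a one-sided form of the standard Bellman residual argument~\cite{ndp}. Efroni, Ghavamzadeh and Mannor~\cite{efroni} treat finite-horizon RTDP with inexact models and updates. They allow arbitrary bounded update errors, which accumulate over the horizon.

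\paragraph{Bayesian optimization}
The action rule of \BOIDP{} is GP-EST, by Wang, Zhou and Jegelka~\cite{est}. The calculation in our Claim~1.1 comes from the proof of their Theorem~3.1, which rests on the variance bound of Srinivas et al.~\cite[Lemmas 5.3 and 5.4]{srinivas}. They pass from the gap to the upper bound to the smaller gap to the maximum. Our contribution is to keep the larger gap and use it to bound the planning error directly.

\section{Problem formulation}

The state space $S$ and the action space $A$ are compact subsets of Euclidean spaces. Each action has a duration $\Delta t\ge1$, and $0<\gamma<1$. For $z=(s,a)$ and a next state $x$, write $p_z(x)$ for the transition density, $R_z(x)$ for the reward, and $\Gamma_z(x)\in[0,\gamma]$ for the discount. The discount is $\gamma^{\Delta t}$, or $0$ if a collision ends the episode. All value functions vanish on terminal states, and the starting state $s_0$ is not terminal.

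Let $X\subseteq S$ be the reachable part of the state space: a measurable set containing $s_0$ such that $\int_Xp_z=1$ for all $z\in X\times A$. The optimal value function is bounded and measurable. At non-terminal $s\in X$ it satisfies
\begin{equation}\label{eq:bellman}
V^*(s)=\sup_{a\in A}\int_X p_{s,a}F_{s,a},\qquad\text{where } F_z(x)=R_z(x)+\Gamma_z(x)V^*(x).
\end{equation}
We write $|f|_B=\max_{s\in B}|f(s)|$. All limits are taken as $|\tilde S|,|D|\to\infty$ with $T$ fixed.

\section{The method: \BOIDP}

We recall the four components of the planner, each with the hypothesis that concerns it.

\subsection{Transition models}

From a density estimate $\hat p\ge0$, the planner forms the transition probabilities
\[
\hat P_z(x)=\frac{\hat p_z(x)}{\sum_{y\in\tilde S}\hat p_z(y)},\qquad x\in\tilde S.
\]
If the denominator vanishes, any distribution may be used. The setting of~\cite{boidp} has continuous dynamics and a convergent estimator, which we read as follows.

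\begin{assume}{A1}
The functions $p,R,\Gamma$ are bounded and Borel. For each $z$ and almost every $x$, they are continuous in the state-action pair at $z$. Also, $\sup_{z,x}|\hat p_z(x)-p_z(x)|\to0$ in probability.
\end{assume}

This allows jumps at the edges of goals and obstacles. The cutoff with which the planner discards small densities is counted as part of $\hat p$, so it should tend to zero.

\subsection{State samples}

The proof in~\cite[Claim 1.3 and its footnote]{boidp} treats $\tilde S$ as a uniform sample of the reachable states, thinning it if necessary. We need only the ordinary law of large numbers for such a sample.

\begin{assume}{A2}
We have $s_0\in\tilde S\subset X$, and for each fixed bounded measurable $g$,
\[
Lg:=\frac{\operatorname{vol}(X)}{|\tilde S|}\sum_{x\in\tilde S}g(x)\ \longrightarrow\ \int_Xg\qquad\text{in probability.}
\]
\end{assume}

\subsection{Updating values via RTDP}

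The value table starts at a uniformly bounded heuristic $h_u$. This is an upper bound either on $V^*$ or on the optimal value function $\tilde V$ of the sampled MDP; we allow both. The $j$th \emph{backup} takes a non-terminal state $s_j$ and a table $W$, which is the current one or that of the previous iteration. It tests some actions on
\[
Q_j(a)=\sum_{x\in\tilde S}\hat P_{s_j,a}(x)\bigl(R_{s_j,a}(x)+\Gamma_{s_j,a}(x)W(x)\bigr).
\]
The tested action with the largest $Q_j$ becomes the policy at $s_j$, and its value $q_j$ becomes the table entry at $s_j$.

The run stops after finitely many iterations, with table $\hat V$ and policy $\hat\pi$. The \emph{relevant set} $B$ consists of $s_0$ and the states that $\hat\pi$ can reach from it in the sampled MDP. In~\cite[Claim 1.2]{boidp}, convergence means that the relevant states have all been visited and that their values pass Cauchy's test with a negligible threshold. We state this as follows.

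\begin{assume}{A3}
The run has a final stretch of iterations in which every non-terminal state of $B$ is backed up. Any two tables of this stretch, including its initial table, differ by at most $\tau$ on $B$, where $\E\tau\to0$.
\end{assume}

\subsection{Selecting actions via BO}

Each backup uses a known Gaussian process (GP) prior, with a uniformly bounded mean and a kernel normalized as in~\cite{est} by $\kappa(a,a)\le1$. Observations carry fresh independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Let $\mu_{t-1}$ and $\sigma_{t-1}>0$ be the posterior mean and standard deviation before round $t=1,\dots,T$. In that round the planner tests a minimizer $a_t$ of
\[
G_t(a)=\frac{h_u(s_j)-\mu_{t-1}(a)}{\sigma_{t-1}(a)}.
\]
In the batch version, let $a_t$ be the first action of batch $t$.\footnote{That action maximizes $\log\kappa(a,a)-\lambda G_t(a)$ for some $\lambda>0$. It therefore minimizes $G_t$ when $\kappa(a,a)$ is constant, as for every stationary kernel. For other kernels our theorem still holds, with $\nu$ defined by the selected values $G_t(a_t)$ as in~\eqref{eq:nu}.} For backup $j$, define
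\begin{equation}\label{eq:nu}
\nu_j=\max\{0,G_1(a_1),\dots,G_T(a_T)\},\qquad
Z_j=\frac1T\sum_{t=1}^T\bigl(\mu_{t-1}(a_t)-Q_j(a_t)\bigr),
\end{equation}
and let $\nu=\max_j\nu_j$. The floor at $0$ does not affect $\nu$ when the prior mean is zero and $h_u(s_0)>0$, as in~\cite{boidp}. Put
\[
\eta_T=\sup_{a_1,\dots,a_T\in A}\tfrac12\log\det\bigl(I+\sigma^{-2}[\kappa(a_t,a_{t'})]_{t,t'}\bigr),\qquad
c_T=\sqrt{\frac{2\eta_T}{T\log(1+\sigma^{-2})}}.
\]
If the kernel varies between backups, the supremum runs over the kernels as well.

Let $(\F_j)$ be the filtration of the planner's records, where $\F_j$ contains $\tilde S$, $h_u$, the states $s_1,\dots,s_j$, and the tables before backup $j$. The hypothesis of~\cite{boidp} is that $Q_j$ is drawn from the known prior. Since states are chosen adaptively, we read this conditionally on $\F_j$. The action $a_t$ is selected from earlier observations, so $\mu_{t-1}(a_t)$ is then the conditional mean of $Q_j(a_t)$, and hence $\E[Z_j\mid\F_j]=0$. We keep only the following consequence.

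\begin{assume}{A4}
$\E[Z_j\mid\F_j]\le0$ for every backup $j$.
\end{assume}

There is a reason to weaken the hypothesis. With bounded rewards $Q_j$ is bounded, so it cannot literally be a nondegenerate GP. In contrast, (A1)--(A4) can hold together (Sec.~\ref{sec:ex}).

\section{Theoretical analysis}

The errors of the model and of the convergence test enter through
\[
\delta=\sup_{z\in\tilde S\times A}\Bigl|\sum_{x\in\tilde S}\hat P_z(x)F_z(x)-\int_Xp_zF_z\Bigr|,\qquad e=\frac{\delta+\tau}{1-\gamma}.
\]

\begin{thm}[Error bound for \BOIDP]\label{thm:main}
Assume \textup{(A1)--(A3)}. Then $\E e\to0$, and the following hold.
\begin{enumerate}
\item[\textup{(a)}] On every run, if $s\in B$ is non-terminal and $j$ is its last backup, then
\[
|\hat V(s)-V^*(s)|\le c_T\nu+Z_j+3e.
\]
\item[\textup{(b)}] Assume also \textup{(A4)}, and that the final stretch begins at a stopping time at which $B$ is already determined. Then
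\[
\E|\hat V-V^*|_B\ \le\ \E[\nu]\sqrt{\frac{2\eta_T}{T\log(1+\sigma^{-2})}}+5\,\E e.
\]
\end{enumerate}
\end{thm}

Part (a) gives the original bound in its original sense. The words ``in expectation'' in~\eqref{eq:orig} are inherited from~\cite[Theorem 3.1]{est}, where each $Q_j(a_t)$ is replaced by its posterior mean and $\nu$ is left random. That replacement turns $Z_j$ into $0$.

Part (b) goes further and bounds the expected maximum over states, a step that the original proof does not address. Its extra condition keeps the final stretch from being selected with hindsight. It holds, for example, if the stretch begins at a fixed iteration after which the relevant set does not change.

\begin{proof}
We show three facts: (1) a backup lands close to $h_u$; (2) $V^*$ lies between $\hat V$ and $h_u$, up to $e$; and (3) $e$ vanishes in the limit.

\claim{1.1} Every backup satisfies $h_u(s_j)-q_j\le c_T\nu_j+Z_j$.

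\claimproof{1.1}
Let $v_t\in[0,1]$ be the posterior variance at $a_t$ computed from $a_1,\dots,a_{t-1}$ alone. Further observations in a batch can only reduce variance, so $\sigma_{t-1}^2(a_t)\le v_t$. With $K=[\kappa(a_t,a_{t'})]_{t,t'}$, the successive Schur complements of $K+\sigma^2I$ are $v_t+\sigma^2$. Concavity of the logarithm therefore gives
\[
\log(1+\sigma^{-2})\sum_tv_t\le\sum_t\log(1+\sigma^{-2}v_t)=\log\det(I+\sigma^{-2}K)\le2\eta_T.
\]
By Cauchy--Schwarz, $\frac1T\sum_t\sigma_{t-1}(a_t)\le c_T$. Since $q_j$ is at least the average of the $Q_j(a_t)$,
\[
h_u(s_j)-q_j\le\frac1T\sum_t\bigl(h_u(s_j)-Q_j(a_t)\bigr)
=\frac1T\sum_tG_t(a_t)\,\sigma_{t-1}(a_t)+Z_j\le c_T\nu_j+Z_j.
\]
\done

\claim{1.2} On the non-terminal states of $B$, we have $\hat V-e\le V^*\le h_u+e$.

\claimproof{1.2}
Let $m=\max_B(\hat V-V^*)$. If $m>0$, it is attained at a non-terminal state $s$. Let $z=(s,\hat\pi(s))$, and let $W$ be the table used in the last backup of $s$. Every $x$ with $\hat P_z(x)\Gamma_z(x)>0$ lies in $B$, so $W(x)\le V^*(x)+m+\tau$ by (A3). By~\eqref{eq:bellman},
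\[
\hat V(s)\le\sum_x\hat P_z(x)F_z(x)+\gamma(m+\tau)\le V^*(s)+\delta+\gamma(m+\tau).
\]
Thus $(1-\gamma)m\le\delta+\tau$, which is the first inequality.

The second is immediate if $h_u\ge V^*$. If instead $h_u\ge\tilde V$, let $m'=\max_{\tilde S}(V^*-\tilde V)$. If $m'>0$, then at a maximizing state
\[
V^*(s)\le\sup_a\sum_x\hat P_{s,a}(x)F_{s,a}(x)+\delta\le\tilde V(s)+\gamma m'+\delta,
\]
so $m'\le e$.
\done

\claim{1.3} $\E e\to0$.

\claimproof{1.3}
Let $f_z$ be either $p_z$ or $p_zF_z$, and fix $\varepsilon>0$. The factor $V^*(x)$ does not depend on $z$. Hence, by (A1) and dominated convergence, each $z\in S\times A$ has an open neighborhood $U_z$ such that\footnote{The supremum is measurable, because projections of Borel sets are universally measurable. For this purpose $V^*$ may be replaced by a Borel version.}
\[
\omega_z(x):=\sup_{z'\in U_z}|f_{z'}(x)-f_z(x)|\qquad\text{satisfies}\qquad\int_X\omega_z<\varepsilon.
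\]
Finitely many $U_z$ cover the compact set $S\times A$. For $z'\in U_z$,
\[
\Bigl|Lf_{z'}-\int_Xf_{z'}\Bigr|\le\Bigl|Lf_z-\int_Xf_z\Bigr|+L\omega_z+\int_X\omega_z.
\]
By (A2), these finitely many right-hand sides are all below $3\varepsilon$ with probability tending to one. So $Lf_z-\int_Xf_z\to0$ uniformly in $z$, in probability. By (A1), this remains true when $\hat p$ replaces $p$ inside $L$. Now
\[
\sum_x\hat P_z(x)F_z(x)=\frac{L(\hat p_zF_z)}{L\hat p_z},
\]
and the denominator tends to $1$ uniformly on $X\times A$. Hence $\delta\to0$ in probability. Since $\delta\le2\sup|F|$, also $\E\delta\to0$. Finally, $\E\tau\to0$ by (A3).
\done

\medskip
We now combine the claims. The error is zero at terminal states. At a non-terminal $s\in B$, Claim~1.2 gives
\begin{equation}\label{eq:sandwich}
|\hat V(s)-V^*(s)|\le V^*(s)-\hat V(s)+2e\le h_u(s)-\hat V(s)+3e.
\end{equation}
Since $\hat V(s)=q_j$ for the last backup $j$ of $s$, Claim~1.1 proves (a).

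For (b), let $W$ be the table at the start of the final stretch. Let $s^\dagger$ maximize $h_u-W$ over the non-terminal states of $B$, with a fixed rule for ties. Let $N$ be the first backup of $s^\dagger$ in the stretch. Using~\eqref{eq:sandwich}, then (A3) twice, and then Claim~1.1 with $\tau\le e$,
\[
|\hat V-V^*|_B\le h_u(s^\dagger)-W(s^\dagger)+\tau+3e\le h_u(s^\dagger)-q_N+2\tau+3e\le c_T\nu_N+Z_N+5e.
\]
The state $s^\dagger$ is known when the stretch begins, so $\{N=j\}\in\F_j$. By (A4),\footnote{The interchange of sum and expectation is valid. The $Q_j$ are uniformly bounded, and each posterior mean is an affine function of the observations with uniformly bounded coefficients. So $\E[|Z_j|\mid\F_j]$ is bounded by a constant.}
\[
\E Z_N=\sum_j\E\bigl[\mathbf 1_{\{N=j\}}\,\E[Z_j\mid\F_j]\bigr]\le0.
\]
Taking expectations and using $\nu_N\le\nu$ proves (b).
\end{proof}

\section{Examples}\label{sec:ex}

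Two examples explain the form of the statement; the proof does not use them. In both, $S=X=\{-1\}\cup[0,2]$ and $s_0=-1$. Every action $a\in[0,1]$ leads to a uniform point of the terminal interval $[0,2]$. We take $\hat p=p$ and a zero prior mean. We run two iterations, the second of which is the final stretch.

\subsection{The role of uniform samples}

Let $R_z(x)=x$, so that $V^*(s_0)=1$. Each $Q_j$ is the constant $q\in[0,2]$ given by the mean of the sampled terminal states. Thus $\hat V(s_0)=q$ and $\tau=0$. Take $h_u(s_0)=\max\{1,q\}$, $\kappa\equiv1$ and $\sigma=1$. If $\xi_t$ is the sum of the first $t$ noise terms, then
\[
\mu_t=\frac{tq+\xi_t}{t+1},\qquad
G_{t+1}=\sqrt{t+1}\,\bigl(h_u(s_0)-q\bigr)+\frac{q-\xi_t}{\sqrt{t+1}},\qquad
\eta_T=\tfrac12\log(1+T).
\]
Condition (A4) holds because $tq/(t+1)\le q$.

With independent uniform samples, $q\to1$ and every hypothesis of Theorem~\ref{thm:main} holds. In the limit $\E\nu=O(\sqrt{\log T})$, so the bound is $O(\log T/\sqrt T)$.

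With samples of density $x/2$, we have $q\to4/3$, and the limiting bound has the same order. The error, however, tends to $1/3$ for every $T$. So (A2) cannot be weakened to the requirement that the samples become dense.

\subsection{The role of the exponent of $\sigma$}

Take uniform samples, reward $1+a$, $h_u(s_0)=V^*(s_0)=2$, $\kappa(a,a')=\exp(-(a-a')^2)$ and $T=1$. Then $G_1\equiv2$, and we break the tie at $a=0$. Here $Z_j=-1$, $\tau=0$ and $\nu=2$, so all our hypotheses hold, and the error equals $1$. The right-hand side of~\eqref{eq:orig} is
\[
\frac2{1-\gamma}\sqrt{\frac{\log(1+\sigma^{-2})}{\log(1+\sigma^2)}},
\]
which tends to $0$ as $\sigma\to\infty$. Our bound equals $2$ for every $\sigma$.

\section{Conclusion}

The error bound for \BOIDP{} follows from placing $V^*$ between the computed values and the heuristic, and measuring that interval with a single backup. The discount factor enters only through a term that vanishes in the limit. The proof also shows a limitation of the guarantee. The quantity $c_T\E\nu$ asymptotically bounds the expected slack $h_u-V^*$ on the relevant set, so it can tend to zero with $T$ only if the heuristic becomes tight there.

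\end{document}
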